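# Asymptotically Optimal Item Pricing for I.I.D. Matroid Buyers with Independent MHR Values and Any Number of Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who posts one static, anonymous price on each of $m$ distinct items and faces $n$ i.i.d. buyers. Values are independent across items and have a monotone hazard rate (MHR). Each buyer is additive subject to a common matroid constraint. We prove that there exist item prices whose *revenue* is a $1-O(\sqrt{\ln\ln\ln n/\ln n})$ fraction of the optimal *welfare*, uniformly over the number of items, the matroid and the distributions. Item pricing is therefore asymptotically optimal among all auctions.

The square root is unavoidable: for some matroids, all item prices lose an $\Omega(1/\sqrt{\ln n})$ fraction of the optimal revenue. Under general downward-closed constraints they can lose a constant fraction for every $n$. For unit-demand buyers and arbitrary $m$ we determine both worst-case losses: $\Theta(\ln\ln n/\ln n)$ for revenue and $\Theta(\ln\ln\ln n/\ln n)$ for welfare. The welfare bound answers a question of Braun, Buttkus and Kesselheim, and holds for all matroids of rank at most $n/\ln^5 n$. The upper bounds and the matroid lower bound extend to $\lambda$-regular distributions with small $\lambda$.

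## 1 Introduction

A seller with a single item and many buyers has little need for an auction. Giannakopoulos, Poças and Zhu [1] proved that if the $n$ values are i.i.d. from an MHR distribution, then one take-it-or-leave-it price is within a factor $1+O(\ln\ln n/\ln n)$ of Myerson's optimal auction [2].

With one item, however, the optimal auction is itself simple. The case for pricing matters most when there are many items. Optimal auctions may then involve bundles and lotteries, and no general description of them is known. The natural counterpart of a single price is *item pricing*: every item carries a fixed price tag, and the buyers arrive one at a time and take what they like best from the remaining stock.

If buyers far outnumber items, each item can be treated almost as a market of its own. This reasoning fails once the catalogue is as large as the population. A buyer then sees many acceptable items and can use only some of them. She chooses according to her own surplus, which need not agree with the seller's interest, and early buyers may leave a stock that later buyers cannot absorb. Static prices can react to none of this.

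We ask whether item pricing is asymptotically optimal *however many items there are*. For values that are independent across items, we show that it is whenever the bundles a buyer can use form a matroid. This covers unit-demand, $k$-demand and additive buyers, as well as nested quotas on categories. Prices even collect almost the entire welfare as revenue. Substitution between items does have a cost: the worst-case loss is roughly the square root of the single-item loss.

### 1.1 Related Work

For one item and i.i.d. MHR buyers, Jin, Li and Qi [3] found the worst ratio over all $n$. Braun, Buttkus and Kesselheim [4] sharpened the asymptotic loss of [1] to $\Theta(\ln\ln\ln n/\ln n)$, for both revenue and welfare. Large markets with identical units are also studied in [5, 6].

The work closest to ours is [4]. For i.i.d. unit-demand buyers with independent MHR values, it shows that *dynamic* prices are asymptotically optimal for welfare for every $m$. Its guarantee of $1-O(\ln\ln\ln n/\ln n)$ for *static* prices requires $m\le n/(\ln\ln n)^2$, and larger $m$ is posed there as an open problem. Its bounds for subadditive buyers carry an extra loss of $O(\ln m/\ln n)$.

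Near-optimal mechanisms under MHR are also known for a single unit-demand buyer [7] and for additive buyers [8]. With several constrained buyers and arbitrary $m$, the revenue guarantees we know of for simple mechanisms are constant factors. They are obtained with buyer-specific prices or entry fees [9, 10, 11, 12]. For welfare, static item prices achieve one half of the optimum for all XOS buyers [13]. Guarantees close to $1$ are known for dynamic prices when every item has many copies [14]. In our model each item has one copy.

### 1.2 Our Results

Throughout, buyers are i.i.d. and values are independent across items. The table gives the worst-case relative loss of the best static item prices for MHR values and large $n$.

| Buyers | Revenue | Welfare |
|---|---|---|
| One item [4] | $\Theta\left(\frac{\ln\ln\ln n}{\ln n}\right)$ | $\Theta\left(\frac{\ln\ln\ln n}{\ln n}\right)$ |
| Unit-demand, any $m$ | $\Theta\left(\frac{\ln\ln n}{\ln n}\right)$ (Theorems 5, 6) | $\Theta\left(\frac{\ln\ln\ln n}{\ln n}\right)$ (Theorem 2) |
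| Matroid, any $m$ | $O\left(\sqrt{\frac{\ln\ln\ln n}{\ln n}}\right)$ and $\Omega\left(\frac1{\sqrt{\ln n}}\right)$ (Theorems 1, 3) | $\Theta\left(\frac{\ln\ln\ln n}{\ln n}\right)$ for rank at most $n/\ln^5n$ (Theorem 2) |

Our main result is Theorem 1, which places no restriction on the rank. The upper bounds on the revenue loss hold against the optimal welfare, and the lower bounds hold against the optimal revenue. The lower bounds for welfare are inherited from the single-item case [4].

For $\lambda$-regular values, Theorems 1, 2, 3 and 5 hold with $\lambda+2/\ln n$ in the role of $1/\ln n$, provided this quantity is below an absolute constant. Theorem 4 shows that the matroid cannot be replaced by an arbitrary downward-closed family. Our prices come from a fixed-point theorem, and we do not give an efficient algorithm for finding them.

#### 1.2.1 Techniques

We choose prices at which each item sells with $1-\varepsilon$ times the probability that the efficient allocation uses it. We then bound the buyers' utility in two ways. It is at least roughly the full discount built into the prices. It is also at most roughly $1-\varepsilon$ times that discount, since only so much is sold. Hence the discount is small.

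The first bound requires that the remaining stock stay balanced with respect to all the constraints of the matroid at once, although items sell in a correlated way. Lemma 5 proves this without a union bound. It combines two stability properties:

- Changing one value changes the stock by at most one exchange.
- One exchange barely moves the densest flats of the stock.

Several ingredients have precedents. A fixed point that matches sale probabilities is used for dynamic prices in [4]. Splitting welfare into revenue and utility is standard [13, 15]. Lemma 3 is a matroid form of the perturbation argument for RANKING [16], and Lemma 4 is an inequality of Efron–Stein type [17]. The densest flats form the principal partition of a matroid [18], and Huang and Sellier [19] use its stability under the insertion of an element.

## 2 Model and Notation

There are $n$ buyers and $m$ items, with one copy of each. Buyer $t$ has value $X_{tj}\sim F_j$ for item $j$, and all $nm$ values are independent. Each $F_j$ is continuous and supported on an interval of $[0,\infty)$.

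A matroid on the items, with rank function $r$, is common to all buyers. A buyer's value for a bundle is the largest total value of an independent subset of it. Unit-demand buyers correspond to the uniform matroid of rank one. We write $z(S)=\sum_{j\in S}z_j$, and call a vector $z\ge0$ *feasible* if $z(S)\le r(S)$ for all $S$.

An item pricing offers a subset of the items at fixed prices $p_j\ge0$. The other items are withheld, which amounts to an infinite price. Buyers arrive in the order $1,\dots,n$. We let $A_t$ be the *stock* of unsold offered items that buyer $t$ sees, and put $u_{tj}=X_{tj}-p_j$. She buys an independent set of maximum utility, which is given by the greedy rule:

$$j\in A_t\text{ is bought}\iff u_{tj}>0\ \text{ and }\ j\notin\operatorname{span}\{l\in A_t:u_{tl}>u_{tj}\}.\tag{1}$$

Ties have probability zero and are broken by index. Under (1), buyers do not pick up useless free items. This convention is harmless, since zero prices can be raised slightly with arbitrarily small effect.

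For every $\tau\ge0$, the purchases of buyer $t$ with utility above $\tau$ form a basis of $T_t(\tau)=\{j\in A_t:u_{tj}>\tau\}$. Her utility is therefore

$$\int_0^\infty r(T_t(\tau))\,d\tau.\tag{2}$$

We use three benchmarks:

- $\mathrm{Price}$ is the supremum of the expected revenue over all item pricings.
- $\mathrm{Opt}$ is the same supremum over all Bayesian incentive compatible, individually rational mechanisms.
- $\mathrm{Wel}$ is the expected welfare of the efficient allocation.

Clearly $\mathrm{Price}\le\mathrm{Opt}\le\mathrm{Wel}$.

### 2.1 $\lambda$-Regular Distributions

A distribution $F$ is *$\lambda$-regular*, for $\lambda\in(0,1]$, if $(1-F)^{-\lambda}$ is convex on its support. It is *MHR*, or $0$-regular, if $-\ln(1-F)$ is convex there [1, 20]. We assume that all the $F_j$ are $\lambda$-regular, and write $v_j(q)=F_j^{-1}(1-q)$. Our bounds are stated in terms of

$$\mu=\lambda+\frac2{\ln n},\qquad \eta=\mu\ln\ln\frac1\mu .$$

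Except in Theorem 4, we assume that $\mu\le\mu_0$ for a sufficiently small absolute constant $\mu_0$. This forces $n$ to be large, because $\sqrt n\ge e^{1/\mu}$. All constants hidden in asymptotic notation are absolute. For MHR distributions, $\eta=\Theta(\ln\ln\ln n/\ln n)$.

## 3 Preliminaries

### 3.1 Tails of $\lambda$-Regular Distributions

Our upper bounds use $\lambda$-regularity only through the following lemma.

**Lemma 1.** *Let $X\sim F$ be $\lambda$-regular and $v(q)=F^{-1}(1-q)$. Let $0<q_0\le n^{-1/2}$ and $w=v(q_0)$. Then:*

1. $v(q)\ge w\,(1-\mu\ln(q/q_0))$ *for* $q_0\le q\le n^{-1/2}$;
2. $\mathbb E[(X-w)^+]\le2\mu q_0w$;
3. $\Pr[X>yw]\le q_0\,y^{-1/\mu}$ *for* $y\ge1$.

*Proof.* Let $\omega(q)=(q^{-\lambda}-1)/\lambda$, read as $\ln(1/q)$ when $\lambda=0$. By $\lambda$-regularity, $v$ is a concave nonnegative function of $\omega\in[0,\infty)$. So $v(q)/\omega(q)$ is nondecreasing in $q$. For $q\le n^{-1/2}$,

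$$-\frac{q\,\omega'(q)}{\omega(q)}=\frac{\lambda}{1-q^\lambda}\le\lambda+\frac1{\ln(1/q)}\le\mu,$$

where we used $s/(1-e^{-s})\le1+s$. Hence $q^\mu v(q)$ is nondecreasing on $(0,n^{-1/2}]$.

For $q\ge q_0$ this gives $v(q)\ge w(q_0/q)^\mu$, which implies the first claim. For $q\le q_0$ it gives $v(q)\le w(q_0/q)^\mu$. This implies the third claim, and also $\int_0^{q_0}(v(q)-w)\,dq\le q_0w\mu/(1-\mu)$, which gives the second. ∎

### 3.2 Bounds on the Optimal Revenue

Fix an efficient allocation rule that gives every buyer an independent set. Let $nx_j$ be the probability that it allocates item $j$. Then $x_j\le1/n$, and $x$ is feasible because it is an average of indicator vectors of independent sets.

We always withhold the items with $x_j=0$. In particular, no offered item is a loop. For a parameter $\varepsilon\in[\mu,1/2]$, to be chosen later, define

$$w_j=v_j\big((1-\varepsilon)x_j\big),\qquad b(J)=\sum_{j\in J}x_jw_j .$$

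Let $J_{\rm all}=\{j:x_j>0\}$.

**Lemma 2.** $\mathrm{Opt}\le\mathrm{Wel}\le(1+2\mu)\,n\,b(J_{\rm all})$.

*Proof.* If item $j$ is allocated, its value to the recipient is at most $w_j+\sum_t(X_{tj}-w_j)^+$. The first term is collected with probability $nx_j$. By Lemma 1(2), the second has expectation at most $2\mu nx_jw_j$. ∎

### 3.3 Stability of the Stock

In this subsection the prices are arbitrary, and the matroid is restricted to the offered items. For a buyer with fixed utilities, let $\mathrm{Rem}(A)$ be the stock she leaves when she sees $A$.

**Lemma 3.**

1. *If $B\subseteq A$, then $\mathrm{Rem}(B)\subseteq\mathrm{Rem}(A)$. For all $A,A'$, we have $|\mathrm{Rem}(A)\setminus\mathrm{Rem}(A')|\le|A\setminus A'|$.*
2. *Consider two runs of the market that differ in one value $X_{tj}$. At any time, each stock contains at most one item missing from the other. The stocks coincide at all times unless buyer $t$ buys item $j$ in at least one run.*

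*Proof.* By (1), an item $j\in A$ is left exactly when $u_j\le0$ or $j$ is spanned by better items of $A$. Enlarging $A$ preserves this condition, so $\mathrm{Rem}$ is monotone.

The number of purchases is the rank of $\{j\in A:u_j>0\}$, which is also monotone in $A$. For $B=A\cap A'$ we thus have $|\mathrm{Rem}(A)|-|\mathrm{Rem}(B)|\le|A|-|B|$. Since $\mathrm{Rem}(B)\subseteq\mathrm{Rem}(A)\cap\mathrm{Rem}(A')$, the first part follows.

For the second part, note that $\mathrm{Rem}(A_t\setminus\{j\})$ is the same in both runs. In each run, $A_{t+1}$ consists of this set and at most one more item. If $j\in A_t$ is not bought, that item is $j$. If $j\notin A_t$, there is none. The first part carries the bound through all later buyers. ∎

Index the values by $c=(t,j)$. For a function $f$ of the values, let $f^{(c)}$ be the result of replacing $X_c$ by an independent copy. If the expected total number of sales is at most $s$, then Lemma 3(2) gives, for every $t$,

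$$\sum_c\mathbb E\big|A_t\,\triangle\,A_t^{(c)}\big|\le4s.\tag{3}$$

Indeed, the symmetric difference has at most two items, and it is empty unless $c$ is a sale in one of two identically distributed runs.

**Lemma 4.** *Let $f,g$ be bounded functions of the values. If changing one value changes $g$ by at most $\gamma$, then $|\operatorname{Cov}(f,g)|\le\gamma\sum_c\mathbb E|f-f^{(c)}|$.*

*Proof.* Reveal the values one at a time, and let $f_c,g_c$ be the increments of the two Doob martingales. Then $\operatorname{Cov}(f,g)=\sum_c\mathbb E[f_cg_c]$. By independence, $f_c$ is a conditional expectation of $f-f^{(c)}$, and likewise for $g$. So $|g_c|\le\gamma$ and $\mathbb E|f_c|\le\mathbb E|f-f^{(c)}|$. ∎

The next lemma is our main tool. Restrict a feasible vector to the stock, and divide each coordinate by the probability that the item is in stock. The lemma says that the result is almost feasible.

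**Lemma 5.** *Suppose the expected number of sales is at most $s$. Fix $t$ and a feasible $z$. Suppose that $a_j=\Pr[j\in A_t]>0$ and $\xi_j=z_j/a_j\le\beta$ for every offered item $j$. Then for every $\delta>0$,*

$$\mathbb E\Big[\max_S\big\{\xi(A_t\cap S)-(1+\delta)\,r(S)\big\}\Big]\le\frac{4\beta^2s}{\delta}.$$

*Proof.* For a set $A$ and $\kappa>0$, the function $S\mapsto\xi(A\cap S)-\kappa r(S)$ is supermodular. It therefore has a largest maximizer $S_\kappa(A)$. This set is a flat, because passing to the span does not decrease the function.

We claim that

$$|A'\setminus A|\le1\quad\Longrightarrow\quad S_{\kappa+\beta}(A')\subseteq S_\kappa(A).\tag{4}$$

Write $S=S_\kappa(A)$ and $S'=S_{\kappa+\beta}(A')$, and suppose $S'\not\subseteq S$. As $S$ is a flat, $\rho=r(S\cup S')-r(S)\ge1$. Since $S\cup S'$ is not a maximizer for $A$,

$$\xi\big(A\cap(S'\setminus S)\big)<\kappa\rho .$$

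Comparing $S'$ with $S\cap S'$ and using the submodularity of $r$,

$$\xi\big(A'\cap(S'\setminus S)\big)\ge(\kappa+\beta)\big(r(S')-r(S\cap S')\big)\ge(\kappa+\beta)\rho\ge\kappa\rho+\beta .$$

But the second left-hand side exceeds the first by at most $\beta$. This contradiction proves (4).

Now define

$$g_j(A)=\frac1\delta\int_1^{1+\delta}\mathbf 1[j\in S_\kappa(A)]\,d\kappa .$$

By (4) and Lemma 3(2), changing one value changes $g_j(A_t)$ by at most $\beta/\delta$.

For each $\kappa\in[1,1+\delta]$, write $S_\kappa=S_\kappa(A_t)$. Since $z$ is feasible, the maximum in the lemma is at most

$$\xi(A_t\cap S_\kappa)-\kappa r(S_\kappa)\le\xi(A_t\cap S_\kappa)-z(S_\kappa)=\sum_{j\in S_\kappa}\xi_j\big(\mathbf 1[j\in A_t]-a_j\big).$$

Averaging over $\kappa$ and taking expectations gives the bound $\sum_j\xi_j\operatorname{Cov}\big(\mathbf 1[j\in A_t],g_j(A_t)\big)$. By Lemma 4 and (3), this is at most $\beta\cdot(\beta/\delta)\cdot4s$. ∎

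## 4 Bounds for Matroid Buyers

### 4.1 Sell-Through Prices

Suppose that only the items of a set $J\subseteq J_{\rm all}$ are offered, and let $y_j(p)$ be the probability that $j$ is sold. We call $p\in\prod_{j\in J}[0,w_j]$ *sell-through prices for $J$* if

$$y_j(p)\le(1-\varepsilon)\,nx_j\quad\text{for all }j\in J,\text{ with equality whenever }p_j>0.\tag{5}$$

For example, with unit-demand buyers and $m\le n$, every item with a positive price stays unsold with probability exactly $\varepsilon$.

**Lemma 6.** *Sell-through prices exist for every $J$.*

*Proof.* For fixed $p$, almost surely no utility is zero and no two are equal. The run is then unchanged by small changes of $p$, so $y$ is continuous.

Map $p$ to the vector whose $j$-th coordinate is $p_j+y_j(p)-(1-\varepsilon)nx_j$, truncated to $[0,w_j]$. By Brouwer's theorem this map has a fixed point. At a fixed point, $y_j<(1-\varepsilon)nx_j$ forces $p_j=0$. The opposite strict inequality would force $p_j=w_j$. That is impossible, because then $y_j\le n\Pr[X_{1j}>w_j]=(1-\varepsilon)nx_j$. ∎

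For such prices, define the discounts $d_j=w_j-p_j\in[0,w_j]$ and $\Delta=\sum_{j\in J}x_jd_j$. By (5), the expected revenue is

$$\sum_{j\in J}y_jp_j=(1-\varepsilon)\,n\,\big(b(J)-\Delta\big).\tag{6}$$

Let $U$ be the expected utility of a buyer, averaged over the $n$ buyers. Call $J$ *narrow* if

$$\min\Big\{r(J),\ \frac{\max_{j\in J}w_j}{\min_{j\in J}w_j}\Big\}\le\frac n{\ln^5n}.$$

**Lemma 7.** *Let $J$ be narrow and $b=b(J)$. At sell-through prices for $J$:*

1. $U\le(1-\varepsilon)\Delta+2\mu b$;
2. $\sum_{j\in J}z_jd_j\le U+O(\eta)\,b$ *for every feasible $z$ with $z\le2x$.*

*Proof.* The utility obtained from item $j$ is at most $d_j\mathbf 1[j\text{ is sold}]+\sum_t(X_{tj}-w_j)^+$. So the first claim follows from (5) and Lemma 1(2). In particular, $U\le2b$.

For the second claim, define the threshold

$$\theta_{tj}=\inf\big\{\tau\ge0:\ j\notin\operatorname{span}(T_t(\tau)\setminus\{j\})\big\}.$$

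The pair $(A_t,\theta_{tj})$ is independent of $X_{tj}$. By (1), buyer $t$ buys $j\in A_t$ whenever $u_{tj}>\theta_{tj}$. Write $\mathbb E_{tj}$ for expectation conditioned on $j\in A_t$. By (5), this event has probability at least $\varepsilon$. We bound the two parts of

$$d_j=\min\{\theta_{tj},d_j\}+(d_j-\theta_{tj})^+$$

separately.

*Step 1: high thresholds mean high utility.* Fix $t$ and let $\xi_j=z_j/\Pr[j\in A_t]$, so that $\xi_j\le2x_j/\varepsilon\le2/(\varepsilon n)$. Let $Q(\tau)=\{j\in A_t:\theta_{tj}>\tau,\ d_j>\tau\}$. Then

$$\sum_jz_j\,\mathbb E_{tj}\big[\min\{\theta_{tj},d_j\}\big]=\int_0^\infty\mathbb E\big[\xi(Q(\tau))\big]\,d\tau .$$

We have $Q(\tau)\subseteq A_t\cap\operatorname{span}T_t(\tau)$. So Lemma 5, with $\delta=\mu$ and $s=nx(J)$, gives

$$\mathbb E\big[\xi(Q(\tau))\big]\le(1+\mu)\,\mathbb E\big[r(T_t(\tau))\big]+\frac{16\,x(J)}{\mu\varepsilon^2n}.$$

The error term can be dropped when $x(\{j\in J:w_j>\tau\})\le\varepsilon/2$. In that case $\xi(Q(\tau))\le1$, and $Q(\tau)$ is empty unless $r(T_t(\tau))\ge1$.

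The remaining values of $\tau$ have measure at most $\min\{\max_{j\in J}w_j,\,2b/\varepsilon\}$. Also, $x(J)\le r(J)$ and $x(J)\le b/\min_{j\in J}w_j$. Since $J$ is narrow and $\varepsilon\ge\mu\ge2/\ln n$, the integrated error is at most

$$\frac{32\,b}{\mu\varepsilon^3\ln^5n}\le\mu b .$$

Using (2) and averaging over $t$,

$$\frac1n\sum_t\sum_jz_j\,\mathbb E_{tj}\big[\min\{\theta_{tj},d_j\}\big]\le(1+\mu)U+\mu b\le U+3\mu b.\tag{7}$$

*Step 2: low thresholds would make an item sell too often.* Fix $j$. Let $h_t$ be the probability that buyer $t$ buys $j$, given $j\in A_t$. Then $\prod_t(1-h_t)=1-y_j$. By (5), the convexity of $-\ln(1-\cdot)$ and $nx_j\le1$,

$$\sum_th_t\le-\ln\big(1-(1-\varepsilon)nx_j\big)\le nx_j\ln(1/\varepsilon).$$

Let $q_t=1-F_j(p_j+\theta_{tj})$, so that $\mathbb E_{tj}[q_t]\le h_t$. We claim that

$$(d_j-\theta_{tj})^+\le w_j\Big(\mu\ln\Big(1+\frac{2q_t}{x_j}\Big)+\frac{q_t}{\sqrt n\,x_j}\Big).\tag{8}$$

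This is trivial if $\theta_{tj}\ge d_j$ or $q_t>\sqrt n\,x_j$. Otherwise $(1-\varepsilon)x_j\le q_t\le n^{-1/2}$ and the left-hand side equals $w_j-v_j(q_t)$. Lemma 1(1) then gives (8).

The right-hand side of (8) is concave and increasing in $q_t$. By Jensen's inequality,

$$\frac1n\sum_t\mathbb E_{tj}\big[(d_j-\theta_{tj})^+\big]\le w_j\Big(\mu\ln\big(1+2\ln\tfrac1\varepsilon\big)+\frac{\ln(1/\varepsilon)}{\sqrt n}\Big)=O(\eta)\,w_j .$$

Multiply by $z_j\le2x_j$, sum over $j$, and add (7). ∎

### 4.2 Upper Bounds

**Theorem 1.** *Let $n$ i.i.d. buyers have independent $\lambda$-regular item values, with $\mu\le\mu_0$. For every number of items and every matroid,*

$$\mathrm{Price}\ge\big(1-O(\sqrt\eta)\big)\,\mathrm{Wel}.$$

*In particular, for MHR values, $\mathrm{Opt}/\mathrm{Price}\le1+O\big(\sqrt{\ln\ln\ln n/\ln n}\big)$.*

*Proof.* Set $\varepsilon=\sqrt\eta$ and $b=b(J_{\rm all})$.

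*Narrow sets.* If $J$ is narrow, Lemma 7 with $z=x$ gives $\Delta\le(1-\varepsilon)\Delta+O(\eta)b(J)$. Thus $\Delta=O(\varepsilon)b(J)$, and by (6),

$$\sum_{j\in J}y_jp_j\ge(1-O(\varepsilon))\,n\,b(J).\tag{9}$$

*Cutting the items into narrow blocks.* Let $D=2^{1/(2\mu)}$. Then $2\le D\le n^{1/4}\le n/\ln^5n$. For a shift $\sigma\in[0,1)$ and $k\in\mathbb Z$, put

$$c_k=D^{k+\sigma},\qquad J_k=\{j\in J_{\rm all}:c_k\le w_j<c_{k+1}\}.$$

Each nonempty block $J_k$ is narrow. Let $k(j)$ be the block of item $j$. For uniformly random $\sigma$, the mean of $c_{k(j)}/w_j$ is at most $1/\ln D\le3\mu$. So we can fix $\sigma$ such that

$$\sum_jx_j\,c_{k(j)}\le3\mu b.\tag{10}$$

For each block, consider the *isolated* market in which only $J_k$ is offered, at sell-through prices $p_j$. Let $y_j$ be the sale probabilities in these markets.

In the *real* market, withhold $j\in J_k$ if $p_j<4c_k$, and otherwise post the price $p_j-2c_k$. We run all the markets on the same values.

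*Comparing the markets.* Fix $k$. Let $I_t$ be the stock of the isolated market for $J_k$, and let $B_t$ be the part of the real stock that lies in $J_k$. Let $C_{tk}$ be the set of items outside $J_k$ that buyer $t$ really buys with utility above $2c_k$. We claim that

$$|B_{t+1}\setminus I_{t+1}|\le|B_t\setminus I_t|+|C_{tk}|.\tag{11}$$

Let $G=\{j\in B_t:X_{tj}>p_j\}$. These are the items of $B_t$ whose real utility exceeds $2c_k$. Let $P'$ be the set she really buys from $G$. Let $P$ be the set she would buy from the stock $B_t$ alone, at the isolated prices.

Both price vectors order the items of the block in the same way, so $P'\subseteq P$ by (1). The set $P'\cup C_{tk}$ is a basis of a set containing $G$, so $|P'|+|C_{tk}|\ge r(G)=|P|$. Hence $B_{t+1}\subseteq B_t\setminus P'$ has at most $|C_{tk}|$ items outside $B_t\setminus P$. By Lemma 3(1), the set $B_t\setminus P$ has at most $|B_t\setminus I_t|$ items outside $I_{t+1}$. This proves (11).

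Initially $B_1\subseteq I_1$. So at most $\sum_t|C_{tk}|$ offered items of $J_k$ sell in isolation but not in the real market.

*Accounting.* Let $\hat p_j=(p_j-4c_{k(j)})^+\le Dc_{k(j)}$. Withheld items have $\hat p_j=0$, and the real price of an offered item is $\hat p_j+2c_{k(j)}$. The real revenue is therefore at least

$$\sum_{j\text{ sold in isolation}}\hat p_j\ +\sum_{j\text{ really sold}}2c_{k(j)}\ -\ \sum_kDc_k\sum_t|C_{tk}| .$$

We split the last sum according to the item $j\in C_{tk}$ that is responsible.

Over the blocks $k<k(j)$, a sale of $j$ contributes at most $\sum_{k<k(j)}Dc_k\le2c_{k(j)}$. The middle sum pays for this.

For a block $k>k(j)$, we can have $j\in C_{tk}$ only if $X_{tj}>2c_k$, and here $c_k>w_j$. By Lemma 1(3), the expected contribution of $j$ over these blocks is at most

$$\sum_{k>k(j)}Dc_k\cdot nx_j\Big(\frac{2c_k}{w_j}\Big)^{-1/\mu}\le2D\,2^{-1/\mu}\,nx_jw_j=O(\mu)\,nx_jw_j .$$

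The expected real revenue is thus at least $\sum_jy_j(p_j-4c_{k(j)})-O(\mu)nb$. By (9), (10) and $y_j\le nx_j$, this is at least $(1-O(\varepsilon))nb$. Lemma 2 completes the proof. ∎

For welfare the discount is only a transfer from the seller to the buyers, and the square root disappears.

**Theorem 2.** *In the setting of Theorem 1, suppose that the matroid has rank at most $n/\ln^5n$. Then, for every number of items, there are static item prices with expected welfare at least $(1-O(\eta))\,\mathrm{Wel}$. For MHR values the loss is $O(\ln\ln\ln n/\ln n)$.*

*Proof.* The set $J_{\rm all}$ is narrow. Take sell-through prices for it with $\varepsilon=\mu$, and let $b=b(J_{\rm all})$. Welfare is revenue plus utility. By (6) and Lemma 7(2) with $z=x$, it is at least

$$n\big[(1-\mu)(b-\Delta)+\Delta-O(\eta)b\big]\ge(1-O(\eta))\,nb .$$

Now apply Lemma 2. ∎

For rank one, this removes the restriction $m\le n/(\ln\ln n)^2$ from the welfare guarantee of [4, Theorem 2], with the same rate.

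### 4.3 Lower Bounds

The hard instance has $L$ classes of items under nested quotas. To sell nearly everything, prices must steer each buyer to one item of each class. We show that this requires her utilities from the classes to form a staircase with $\Omega(L)$ steps, and the seller has to pay for that staircase.

**Theorem 3.** *For all $n$ and $\lambda\ge0$ with $\mu\le\mu_0$, there is a matroid instance with i.i.d. $\lambda$-regular values in which*

$$\mathrm{Price}\le\big(1-\Omega(\sqrt\mu)\big)\,\mathrm{Opt}.$$

*In particular, for exponential values the loss can be $\Omega(1/\sqrt{\ln n})$.*

*Proof.* Let all values satisfy $\Pr[X>y]=(1+\lambda y)^{-1/\lambda}$, read as $e^{-y}$ when $\lambda=0$. Let $v$ be the corresponding quantile function, and put

$$w=v(1/n),\qquad \sigma=1+\lambda w=n^\lambda,\qquad \nu=\sigma/w .$$

Direct calculation gives the following facts:

- $\mu/3\le\nu\le\mu$;
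- $n\,\mathbb E[(X-w)^+]=\sigma/(1-\lambda)\le2\sigma$;
- $\Pr[X>w/2]\le n^{-1/2}\le0.01$;
- the hazard rate is at most $2/\sigma$ on $[w/2,\infty)$.

Let $L=\lceil\nu^{-1/2}\rceil\ge4$. There are $L$ classes $C_1,\dots,C_L$ of $n$ items each. A set is independent if, for every $i$, it contains at most $i$ items of $C_1\cup\dots\cup C_i$. This is a laminar matroid.

*A good mechanism.* Let $K=\mu^{-2}\le\sqrt n$. Post the price $v(K/n)$ on all items, but allow each buyer at most one item per class. All permitted bundles are independent, so the classes are separate unit-demand markets.

In each class, at least $(1-\mu)n$ buyers see at least $\mu n$ items. Each of them buys with probability at least $1-e^{-1/\mu}$. By Lemma 1(1),

$$\mathrm{Opt}\ge nLw\big(1-O(\mu\ln(1/\mu))\big).\tag{12}$$

*Two bounds on item pricing.* Fix any prices. Call an item *cheap* if its price is below $w/2$, and *wasted* if it is cheap or unsold. The value of a sold item to its buyer is at most $w+\sum_t(X_{tj}-w)^+$. Therefore the expected revenue is at most

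$$nL(w+2\sigma)-\max\Big\{\tfrac w2\,\mathbb E[\#\text{wasted}],\ \mathbb E[\text{total utility}]\Big\}.\tag{13}$$

Let $\delta=10^{-4}$. We show that if $\mathbb E[\#\text{wasted}]\le\delta n/4$, then the expected total utility is at least $n\sigma L^2/40$.

*Buyers usually take one item per class.* Let $G_{ti}$ be the event that buyer $t$ buys exactly one item of $C_i$, and that this item is not cheap.

Her unused quota on $C_1\cup\dots\cup C_i$ is a nonnegative integer. Summed over all buyers, it equals the number of unsold items in these classes. The event $G_{ti}$ can fail only if her unused quota is positive at $i-1$ or at $i$, or if she buys a cheap item of $C_i$. Hence

$$\sum_t\Pr[G_{ti}\text{ fails}]\le2\,\mathbb E[\#\text{wasted}]\le\delta n/2 .$$

Call class $i$ *good* for buyer $t$ if $\Pr[G_{ti}\mid A_t]\ge1-\delta$. By Markov's inequality, the expected number of good classes, averaged over buyers, is at least $L/2$.

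*The staircase.* Condition on $A_t$. For a good class $i$, let $M_i$ be the highest utility among its non-cheap items in stock, and let $m_i$ be a median of $M_i$. On $G_{ti}$ she buys an item of utility $M_i>0$, so $m_i>0$.

We claim that $m_i>m_{i'}+\sigma$ whenever $i<i'$ are both good. Summing over the non-cheap items of $C_{i'}$ in stock, we have $\sum_j\Pr[u_{tj}>m_{i'}]\ge1/2$. The bound on the hazard rate then gives

$$\sum_j\Pr[u_{tj}>m_{i'}+\sigma]\ge\frac1{2e^2}>0.06 .$$

Each term is at most $0.01$, so these items split into two groups whose sums are both at least $0.025$. Thus, with probability at least $(1-e^{-0.025})^2>6\delta$, two items of $C_{i'}$ have utility above $m_{i'}+\sigma$.

Suppose that $m_i\le m_{i'}+\sigma$. Since the classes are independent, with probability above $3\delta$ two items of $C_{i'}$ have utility above $M_i$. This event meets $G_{ti}\cap G_{ti'}$ with positive probability. On the intersection, the buyer could replace her item of $C_i$ by a better item of $C_{i'}$. Moving to a later class preserves independence, so her purchase was not optimal. This contradiction proves the claim.

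If there are $g$ good classes, their medians exceed $0,\sigma,\dots,(g-1)\sigma$ in some order. Her expected utility is then at least

$$\Big(\frac12-\delta\Big)\,\sigma\,\frac{g(g-1)}2\ge\frac{\sigma g(g-1)}5 .$$

By Jensen's inequality, the expected total utility is at least $n\sigma\frac L2(\frac L2-1)/5\ge n\sigma L^2/40$, as required.

*Conclusion.* In either case, (13) gives

$$\mathrm{Price}\le nLw\Big(1+2\nu-\min\Big\{\frac{\delta}{8L},\frac{\nu L}{40}\Big\}\Big)\le nLw\big(1-\Omega(\sqrt\mu)\big).$$

Comparing with (12) proves the theorem. ∎

For exponential values this instance has rank $O(\sqrt{\ln n})$, so Theorem 2 applies to it. The best prices for welfare and the best prices for revenue thus converge at different rates in the same market.

Without the matroid property, no number of buyers suffices.

**Theorem 4.** *For every $n$ and $\gamma>0$, there is an instance with i.i.d. exponential values, in which buyers are additive subject to a common downward-closed constraint, such that $\mathrm{Opt}/\mathrm{Price}\ge e-\gamma$.*

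*Proof.* Take $n$ disjoint groups of $s$ items, and let a buyer use items from only one group. Offer group $t$ to buyer $t$ as a bundle, at price $s-s^{2/3}$. By Chebyshev's inequality, this earns $(1-o(1))ns$ as $s\to\infty$.

Under item prices, buyer $t$ pays at most the largest, over the $n$ groups, of $\sum_{j\in\text{group}}p_j\mathbf 1[X_{tj}>p_j]$. Each such sum has mean at most $s/e$ and variance at most $s$. So $\mathrm{Price}\le n(s/e+\sqrt{ns})$. Let $s\to\infty$. ∎

## 5 Bounds for Unit-Demand Buyers

With rank one there is no room for a staircase, and for MHR values we can determine the order of the revenue loss exactly. It is the rate $\ln\ln n/\ln n$ that [1] proved as an upper bound for one item.

### 5.1 Upper Bound

**Theorem 5.** *In the setting of Theorem 1 with unit-demand buyers, for every number of items,*

$$\mathrm{Price}\ge\big(1-O(\mu\ln(1/\mu))\big)\,\mathrm{Wel}.$$

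*For MHR values the loss is $O(\ln\ln n/\ln n)$.*

*Proof.* Take sell-through prices for $J=J_{\rm all}$ with $\varepsilon=\mu$, and let $b=b(J)$. Since $x(J)\le1$, the expected number of sales is at most $(1-\mu)n$. Let $K=\mu^{-2}$ and $H=\{j\in J:p_j<v_j(Kx_j)\}$.

We claim that $x(H)\le1/2$. Suppose not, fix $t$, and let $Y=x(A_t\cap H)$. Then $\mathbb E[Y]\ge\mu/2$. Changing one value changes $Y$ by at most $1/n$, so Lemma 4 and (3) give $\operatorname{Var}Y\le4/n$.

Given $A_t$, buyer $t$ buys nothing with probability at most $e^{-KY}$. Splitting according to whether $Y\ge\mu/4$, her overall probability of buying nothing is at most

$$e^{-K\mu/4}+\frac{64}{\mu^2n}<\mu .$$

This holds for every $t$, so the expected number of sales exceeds $(1-\mu)n$. This contradiction proves the claim.

The vector equal to $2x$ on $H$ and to zero elsewhere is therefore feasible. Let $\Delta_H=\sum_{j\in H}x_jd_j$. Lemma 7 gives $2\Delta_H\le\Delta+O(\eta)b$, that is,

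$$\Delta\le2(\Delta-\Delta_H)+O(\eta)b .$$

For $j\notin H$, Lemma 1(1) gives $d_j\le\mu\ln(2K)\,w_j$. Hence $\Delta=O(\mu\ln(1/\mu))\,b$. The theorem follows from (6) and Lemma 2. ∎

### 5.2 Lower Bound

**Theorem 6.** *For $n$ unit-demand buyers and $m=n$ items with i.i.d. exponential values, and $n$ large,*

$$\mathrm{Price}\le\big(1-\Omega(\ln\ln n/\ln n)\big)\,\mathrm{Opt}.$$

*Proof.* Let the values have mean one. Write $h=\ln n$ and $K=\ln h$.

*A good mechanism.* When $i\ge K$ buyers remain, offer the next buyer one item of her choice out of $i$ unsold items, at price $\ln(i/K)$. She buys with probability at least $1-e^{-K}=1-1/h$. Since $\ln n!\ge n(h-1)$,

$$\mathrm{Opt}\ge(1-1/h)\,n\,(h-1-\ln K)\ge n\,(h-\ln\ln h-2).$$

It now suffices to show that $\mathrm{Price}\le n(h+1-\frac18\ln h)$.

*Item pricing.* Fix prices, and let $q_j=e^{-p_j}$, with $q_j=0$ for withheld items. Item $j$ earns at most $h\cdot\mathbf 1[j\text{ is sold}]+\sum_t(X_{tj}-h)^+$, and the sum has expectation $1$.

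Call $j$ *slow* if $q_j\le h^{1/4}/n$, and *fast* if $q_j>h^{1/2}/n$. An item that is not slow has price below $h-\frac14\ln h$. If at least half of the items are of this kind, we are done. So assume that at least $n/2$ items are slow.

By memorylessness, a buyer picks uniformly among the items in stock that give her positive utility. Given the stock, she thus buys $j$ with probability $q_j\,\mathbb E[1/(1+N_j)]$, where $N_j$ counts the other such items. If $q_l\ge q_j$, then $N_l$ is stochastically at most $N_j$.

It follows that, while a fast item $l$ is in stock, a sale of some slow item is at most $h^{1/4}/q_l\le nh^{-1/4}$ times as likely as a sale of $l$. Conditioned on one of these two events, the item sold is $l$ with probability at least $h^{1/4}/(2n)$. So $l$ outlasts $n/4$ slow sales with probability at most $\exp(-h^{1/4}/8)$.

Let $N=\lfloor nh^{-3/4}\rfloor$. Let $B$ be the set of unsold items just before the last $N$ buyers, so that $|B|\ge N$.

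- If $|B|>2N$, then at least $N$ items are never sold.
- If $|B|\le2N$, then at least $n/4$ slow items have been sold already. Moreover, each remaining buyer buys a non-fast item with probability at most $2Nh^{1/2}/n$.

The expected number of items that are never sold is therefore at least

$$N-n\,e^{-h^{1/4}/8}-\frac{2N^2h^{1/2}}n=(1-o(1))N .$$

For large $n$, the expected revenue is then at most $n(h+1-\frac12h^{1/4})\le n(h+1-\frac18\ln h)$. ∎

The welfare bound of [4] for few items is proved by bounding revenue. Theorem 6 shows that this route cannot reach the same rate when $m=n$. The buyers' utility has to be counted, as it is in Theorem 2.

## 6 Conclusion and Future Directions

For many i.i.d. buyers with independent MHR values and a common matroid constraint, one fixed price per item extracts almost the entire welfare, regardless of the number of items. Bundling, lotteries, entry fees and price adjustments can improve revenue only by a vanishing fraction. For matroids, that fraction can be much larger than it is for one item.

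Several questions remain open.

- Theorems 1 and 3 differ by a factor of $\sqrt{\ln\ln\ln n}$ for MHR values. Which of them is tight?
- Does the welfare rate of Theorem 2 hold for matroids of every rank? Above rank $n/\ln^5n$ we have, in general, only the slower rate implied by Theorem 1.
- Can sell-through prices be computed efficiently, or learned from observed sales?
- What can be said when buyers differ in their distributions or their constraints, or when the constraint is an intersection of two matroids? In the last case Lemma 3 no longer applies.
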